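# Byzantine-Robust Training of Overparameterized Models via Decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterization has been proposed as the reason why Byzantine-robust training can succeed on heterogeneous data. Existing proofs express it through a strong growth condition. We show that these results cover no attacker at all once the model can fit arbitrary labels, and that one attacker can then block all progress on the average loss. We then determine what overparameterization does guarantee. A new aggregation rule, which sees only ordinary gradients, trains one shared model to any accuracy on all but $q$ good workers against $q$ omniscient attackers. This count is optimal for deterministic protocols. The rule needs no heterogeneity bound and applies to wide neural networks.

When the server must run in polynomial time, the count depends on the width. With $m$ examples per worker and an effective width equal to the $j$-th power of the problem size, each attacker costs $m^{\Theta(1/j)}$ good workers, falling to $\Theta(\log m)$ at large widths. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$. Finally, if the good data are random and stay secret for one round, then with high probability no good worker is lost, whatever the number of attackers.

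## 1 Introduction

A server that trains on heterogeneous data cannot tell an unusual worker from a malicious one. Karimireddy, He and Jaggi (2022) turned this difficulty into a lower bound, and proposed overparameterization as the way around it. Their positive result assumes the strong growth condition
$$\mathbb E_{i\sim\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le B^2\|\nabla f(x)\|^2 \tag{1}$$
and a Byzantine fraction $\delta=O(1/B^2)$. Here $f$ is the average loss of the good workers $\mathcal G$.

In the theory of neural networks, overparameterization has a more concrete meaning: the Jacobian of the predictions has full row rank and changes slowly. We ask what robustness follows from this property alone. Our contributions are the following.

- We show that full row rank forces $B^2\ge|\mathcal G|-1$, and that the average loss cannot be protected. What can be bounded is the number of good workers left unfitted.
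- We introduce *decoupling*. The server learns each worker's gradient subspace and sets a few workers aside. It then takes a shared step that acts on every remaining subspace as that worker's own gradient step would.
- We prove matching upper and lower bounds on the number of unfitted workers, with and without a limit on computation. These give a precise sense in which more overparameterization buys more robustness.
- We show that one round of secrecy restores convergence to the optimum of $f$, even against a Byzantine majority.

**Setup and notations.** There are $n\ge2$ workers. Good worker $i$ holds at most $m$ examples. It has a $C^1$ residual map $r_i$ on $\mathbb R^d$, with one coordinate per example, a Jacobian $J_i$, and the loss $f_i=\frac12\|r_i\|^2$. The matrix $J$ stacks the $J_i$ for $i\in\mathcal G$. Matrix norms are spectral unless marked otherwise.

**Definition 1.** The good workers are *$(s,w)$-overparameterized* at $x^0$, for $s\in(0,1]$, if for all $i\in\mathcal G$:

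1. $\|r_i(x^0)\|\le1$ and $\|J_i(x^0)\|\le1$;
2. $\|J(x^0)^\top z\|\ge s\|z\|$ for all $z$;
3. $\|J_i(x)-J_i(x^0)\|\le1/w$ whenever $\|x-x^0\|\le w$.

We call $w$ the *effective width* and $K:=nm/s$ the *problem size*. A smooth two-layer network with $W$ neurons has $w=W^{1/4}$, and a linear model has $w=\infty$. The server knows $x^0$, $m$ and $s$. Given a target $\varepsilon\in(0,1)$, an output $\hat x$ *loses* good worker $i$ if $f_i(\hat x)>\varepsilon$. The letter $C$ denotes a large absolute constant. We count an eigendecomposition as a polynomial-time operation.

**Byzantine attack model.** A fixed set $\mathcal B$ of $q<n$ workers sends arbitrary messages. These workers collude and, except in Section 5.4, know all data and all messages. Our algorithms are not told $q$.

## 2 Related work

**Heterogeneity and growth conditions.** Allouah et al. (2023) showed that the breakdown point under an affine version of (1) is $1/(2+B^2)$. Recent work refines the rates and error bounds in this model (Gaucher et al., 2026; Ruan et al., 2026). Mishchenko et al. (2023) and Toso et al. (2026) reduce heterogeneity by giving workers private parameters. We train a single model.

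**Fitting most workers.** Our criterion is the weak resilience of Gupta and Vaidya (2020). They lose at most $q$ good workers by collecting complete descriptions of all losses and globally minimizing over every set of $n-q$ workers. We use polynomially many gradients, and we also treat polynomial-time servers. Violating few equations of a general linear system is very hard to approximate (Arora et al., 1997). Independence of the good equations changes the answer.

**Wide networks.** Conditions like Definition 1 underlie attack-free convergence proofs (Du et al., 2019; Oymak and Soltanolkotabi, 2019). Li et al. (2020) handle corrupted labels on clustered inputs in this regime. We know of no earlier guarantee for Byzantine gradients and arbitrarily split data.

**Borrowed tools.** Our step resembles gradient projection in continual learning (Farajtabar et al., 2020). Lemma 1 uses the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). Each stage of our selector is a greedy submodular cover (Wolsey, 1982), and label cover was first applied to linear systems by Arora et al. (1997). To our knowledge, the staged selector and the recursive construction that matches it are new.

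## 3 Attacks against overparameterized models

### 3.1 Failure of the strong growth condition

**Proposition 1.** *Suppose all good residuals vanish at $x^\star$ and $J(x^\star)$ has full row rank. Then (1) requires $B^2\ge|\mathcal G|-1$.*

*Proof.* The stacked residual map is a submersion at $x^\star$. Hence there is a nearby point where exactly one good worker $i$ has a nonzero residual and $J_i$ still has full row rank. At that point $\nabla f=\nabla f_i/|\mathcal G|\neq0$, and the left side of (1) equals $(|\mathcal G|-1)\|\nabla f\|^2$. ∎

Even the sharp condition $q/n<1/(2+B^2)$ therefore implies $q(n-q+1)<n$, which holds only for $q=0$.

### 3.2 Simplex and mirror attacks

In both attacks, the attackers follow the protocol on fabricated data.

**Proposition 2.** *The following hold for overparameterized linear models with $m=1$.*

- *(a) For every algorithm there is an instance with one attacker and $s=(n-1)^{-1/2}$ on which $\mathbb E f(\hat x)\ge f(x^0)=\frac12$, although $\min f=0$.*
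- *(b) Let $n\ge2q$ and $\varepsilon<\frac12$. Every deterministic algorithm loses $q$ good workers on some instance. Every randomized algorithm loses $q/2$ in expectation on some instance.*

*Proof.* Take $x^0=0$.

(a) Let $v_1,\dots,v_n$ be the unit vertices of a centered regular simplex, and let $r_j(x)=\langle v_j,x\rangle-1$. The Gram matrix of any $n-1$ vertices has least eigenvalue $1/(n-1)$, so any worker could be the attacker. Since $\sum_jr_j(x)=-n$, we have $\frac1n\sum_jf_j(x)\ge\frac12$ for all $x$. Choose the attacker uniformly at random.

(b) For $k\le q$, give two workers the residuals $x_k-1$ and $x_k+1$. Give each other worker a coordinate of its own. Removing one worker from each pair leaves an instance with $s=1$. Any output leaves a worker in each pair with loss at least $\frac12$. For a deterministic algorithm, declare those workers good. For a randomized one, choose the good worker in each pair by a fair coin. ∎

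In (a), the geometric median and centered clipping return zero at $x^0$ by symmetry, so they lose every good worker. Yet after discarding any one worker, all the others can be fitted exactly. The server does not need to find the attackers. It only needs to remove the linear dependencies they create.

## 4 Constructing a robust aggregator using decoupling

### 4.1 Learning gradient subspaces

For each worker the server stores some past messages as the columns of a matrix $Z$, which is initially empty. Fix $\theta>0$. A vector $u$ is *novel* if
$$u^\top(ZZ^\top+\theta^2I)^{-1}u>1.$$
Only novel vectors are stored. Let the columns of $U$ be the left singular vectors of $Z$ whose singular values are at least $\theta$.

**Lemma 1.** *Let $0<\xi\le\theta\le\frac14$, $P=4m\ln(8m/\theta^2)$ and $\omega=\theta\xi/\sqrt P$.*

- *(a) A vector that is not novel is within $2\theta$ of $\operatorname{span}U$.*
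- *(b) Suppose all stored vectors have norm at most $1$ and lie within $\omega$ of a subspace $V$ with $\dim V\le m$. Then $Z$ has at most $P$ columns, $U$ has at most $m$ columns, and $\|(I-\Pi_V)U\|\le\xi$, where $\Pi_V$ is the projector onto $V$.*

### 4.2 Selecting independent workers

Matrices $U_j$ with orthonormal columns are *$\gamma$-independent* if
$$\Big\|\sum_jU_jc_j\Big\|^2\ge\gamma^2\sum_j\|c_j\|^2\quad\text{for all }(c_j).$$

**Definition 2.** An *$(\alpha,\gamma)$-selector*, with $\gamma\le1$, receives $U_1,\dots,U_n$, each with at most $m$ orthonormal columns. Whenever deleting some $q$ of them leaves an $(s/2)$-independent family, it returns a set $D$ with $|D|\le\alpha q$ whose deletion leaves a $\gamma$-independent family. It does not receive $q$.

Trying all sets in order of size gives a $(1,s/2)$-selector, at the cost of $n^{O(q)}$ trials. An efficient selector can trade $\gamma$ against $\alpha$.

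**Theorem 1.** *For every integer $\ell\ge1$ there is a polynomial-time selector with*
$$\alpha=2\ell m^{1/\ell}+2,\qquad \gamma=\Big(\frac{s^2}{40(n+2)}\Big)^{\ell+2}.$$
*For $m=1$ it has $\alpha=2$.*

The attackers create at most $qm$ approximate dependencies. Each of $\ell$ stages divides this number by $m^{1/\ell}$ and costs a polynomial factor in $\gamma$. A last stage removes the rest.

## 5 Robust optimization of overparameterized models

### 5.1 Algorithm description

Set $\theta=s^4/20$, take $P$ from Lemma 1, and use the clipping radii $b_t=2(1-s^2/2)^t$. Let $T$ be the first $t$ with $b_t\le s\sqrt\varepsilon/3$.

**Algorithm 1 (Decoupled gradient descent).** Start with all $Z_j$ empty and repeat the following *epoch*.

1. Run the selector on $U_1,\dots,U_n$ to get $D$. Let $S$ be the unbanned workers outside $D$. Return to $x^0$.
2. For $t=0,\dots,T$:
   - Broadcast $x^t$ and receive gradients $g_j$. For $j\in S$, put $u_j=g_j/\max(b_t,\|g_j\|)$.
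   - If some $u_j$ is novel, append it to $Z_j$ and end the epoch. If $Z_j$ now has more than $P$ columns or $U_j$ has more than $m$, ban $j$ and make $U_j$ empty.
   - If $t=T$, output $x^T$ and stop.
   - Set $x^{t+1}=x^t+\Delta$, where $\Delta$ is the shortest vector satisfying
   $$U_j^\top\Delta=-b_t\,U_j^\top u_j\quad\text{for all }j\in S. \tag{2}$$

Equation (2) takes the place of averaging. No message from another worker affects the component of the step in $\operatorname{span}U_j$. In exchange, the step may be longer by a factor $1/\gamma$. A wider model stays nearly linear over longer steps, so it can afford a smaller $\gamma$ and hence a smaller $\alpha$.

### 5.2 Convergence rates

Put $w_0:=4\sqrt{nP}/(s\theta^2\gamma)$. Good workers may send inexact gradients, provided that
$$\|g_i-\nabla f_i(x^t)\|\le b_t/w_0. \tag{3}$$

**Theorem 2.** *Suppose the good workers are $(s,w)$-overparameterized with $w\ge w_0$, and Algorithm 1 uses an $(\alpha,\gamma)$-selector. Against any $q$ attackers, it stops within*
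$$O\Big(\frac{nm}{s^2}\,\log\frac{2m}{s}\,\log\frac{2}{s\varepsilon}\Big)$$
*rounds, and $f_i(\hat x)\le\varepsilon$ for all but $\alpha q$ good workers. In particular:*

| Effective width | Server time | Good workers lost |
|---|---|---|
| $w\ge K^{C}$ | $n^{O(q)}\cdot$ polynomial | at most $q$ |
| $w\ge K^{C\ell}$ | polynomial | at most $(2\ell m^{1/\ell}+2)\,q$ |
| $w\ge K^{C\log 2m}$ | polynomial | $O(q\log 2m)$ |

These counts involve neither the conditioning $s$ nor any measure of heterogeneity. The first row matches Proposition 2(b). When $q=0$, no worker is lost.

**Remark 1 (Stochastic gradients).** Suppose the gradient noise has variance $\sigma^2$. By Chebyshev's inequality and a union bound, minibatches of size $1+\operatorname{poly}(K/\gamma)\,\sigma^2\varepsilon^{-1}\log(2/\varepsilon)$ ensure (3) throughout, with probability $0.99$.

**Remark 2 (Counting examples).** If workers send one gradient per example, each example can be treated as a worker with $m=1$. With $w\ge K^C$, a polynomial-time server then fits all but $2qm$ good examples.

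For a concrete model, consider the network
$$h(x;z)=W^{-1/2}\sum_{k=1}^Wa_k\psi(\langle x_k,z\rangle),\qquad |\psi'|,|\psi''|\le1.$$
Initialize the neurons in pairs, with equal standard Gaussian weights and opposite fixed signs $a_k=\pm1$. Inputs have unit norm, labels lie in $[-1,1]$, and $r_i$ is the vector of worker $i$'s prediction errors divided by $\sqrt m$. Let $\lambda>0$ be a known lower bound on the least eigenvalue of the kernel matrix
$$\Theta_{zz'}=\langle z,z'\rangle\;\mathbb E_{g\sim N(0,I)}\big[\psi'(\langle g,z\rangle)\,\psi'(\langle g,z'\rangle)\big]$$
of the good inputs. For softplus, $\Theta$ is positive definite whenever no two of these inputs are parallel (Du et al., 2019).

**Corollary 1 (Wide networks).** *Let $W\ge(nm/\lambda)^{C\ell}$. With probability at least $1-W^{-1/2}$, the first two rows of Theorem 2 apply to this network, for all labels and all attacks, however the examples are split among the good workers.*

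### 5.3 Lower bounds and the role of width

The dependence on width in Theorem 2 is unavoidable for this class of models.

**Theorem 3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c>0$ such that no randomized polynomial-time algorithm guarantees either of the following with probability $2/3$.*

- *(a) Losing at most $m^{c/j}q$ good workers on all instances with $w=K^j$. Here $j\ge1$ is any fixed integer, and $m$ is fixed and large enough in terms of $j$.*
- *(b) Losing at most $(\ln m-C\ln\ln m)\,q$ good workers on all instances with $w=\infty$, for fixed large $m$.*

*This holds even if $1/s$ and $1/\varepsilon$ are polynomially bounded, the attackers follow the protocol on fixed losses, and the algorithm is given $q$ and all $n$ losses explicitly.*

**Remark 3 (Matching bounds).** Take $\ell=\lfloor j/C\rfloor$ in Theorem 2. For fixed $j\ge C$ and large $m$, the optimal polynomial-time cost of one attacker is then $m^{\Theta(1/j)}$ good workers. For linear models it is $\Theta(\log m)$. Without the time limit it is one worker at all these widths, so the benefit of further width is computational.

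### 5.4 Circumventing lower bounds using one round of secrecy

The attacks above are built from knowledge of the good inputs. Suppose now that the good data are random, with an arbitrary joint law that the attackers know. We add a set-up round in which every worker announces an orthonormal basis $U_j$ of at most $m$ vectors. Good worker $i$ announces the row space of $J_i(x^0)$. The attackers' announcements are independent of the good data. After this round the attackers may learn everything.

**Theorem 4.** *Suppose that $R$ independent copies of the good workers, pooled together, are $(s,w)$-overparameterized at $x^0$ with probability at least $1-p$, where $w\ge K^C$. Then a polynomial-time server, using $O(s^{-2}\log(2/(s\varepsilon)))$ further rounds, achieves*
$$f_i(\hat x)\le\varepsilon\quad\text{for every }i\in\mathcal G$$
*with probability at least $1-p-qm/R$, for any $q<n$.*

Thus a model with room for polynomially more data than it receives can be trained to the optimum of $f$, with no breakdown point.

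## 6 Conclusion

Overparameterization gives Byzantine robustness on arbitrarily heterogeneous data, because it lets one model serve linearly independent workers without interference. Each attacker can cancel one good worker, and the width determines how close an efficient server comes to this limit.

Our results concern the squared training loss in the nearly linear regime. They bound neither the test error nor the losses of the lost workers, and we report no experiments. Theorem 3 concerns the whole class in Definition 1, so a method tailored to one architecture might do better.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS, 2023.
- S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.
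- S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
- M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. AISTATS, 2020.
- U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.
- N. Gupta, N. Vaidya. Resilience in collaborative optimization: redundant and independent cost functions. arXiv:2003.09675, 2020.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
- K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.
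- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
- B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: a unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- L. Toso, J. Anderson, R. Pinot, N. Gupta. Byzantine-robust federated representation learning. arXiv:2609.36660, 2026.
- L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.
- L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

## Appendix A. Learning subspaces (Proof of Lemma 1)

(a) The orthogonal complement of $\operatorname{span}U$ is invariant under $ZZ^\top+\theta^2I$, and the eigenvalues there are at most $2\theta^2$. If $u$ is not novel, its component in this complement therefore has squared norm at most $2\theta^2$.

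(b) Let $Z$ have $p\ge1$ columns. By the matrix determinant lemma, each column more than doubled $\det(I+ZZ^\top/\theta^2)$.

Each squared singular value of $Z$ is at most $p$. By the Eckart–Young theorem, those after the first $m$ sum to at most $\|(I-\Pi_V)Z\|_F^2\le p\omega^2$. Hence
$$p\ln2\le m\ln(1+p/\theta^2)+p\omega^2/\theta^2.$$
Since $\omega\le\theta/4$, this gives
$$\frac p2\le m\ln\frac{2p}{\theta^2}=m\ln\frac p{4m}+m\ln\frac{8m}{\theta^2}\le\frac p4+\frac P4.$$
So $p\le P$.

The $(m+1)$-st singular value is at most $\sqrt P\omega=\theta\xi<\theta$, so $U$ has at most $m$ columns. Finally, a unit vector in $\operatorname{span}U$ equals $Zc$ for some $\|c\|\le1/\theta$. Its distance to $V$ is at most $\sqrt P\omega/\theta=\xi$. ∎

## Appendix B. Constructing a selector (Proof of Theorem 1)

Let $U=[U_1,\dots,U_n]$. On its space of coefficients, let $E_j$ project onto the coordinates of block $j$, and write $E_F=\sum_{j\in F}E_j$. Put
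$$\tau=\frac{s^2}{8(n+2)},\qquad \phi=\frac{\tau^2}8,\qquad \lambda_k=\tau(\phi/3)^k,\qquad \Lambda=\ln\frac{\tau}{2\phi}=\ln\frac4\tau.$$

**The selector.** Start with $\Gamma_0=U^\top U$. Stage $k=0,\dots,\ell$ proceeds as follows.

1. Let $W_k$ be the span of the eigenvectors of $\Gamma_k$ with eigenvalues below $\lambda_k$, and let $p_k=\dim W_k$.
2. Let $M_F$ be the compression of $E_F$ to $W_k$. Define $H(F)=\ln\det(I+M_F/\phi)$, and let $p(F)$ count the eigenvalues of $M_F$ below $\phi$.
3. Starting from $F=\emptyset$, repeatedly add the index that increases $H$ most. If $k<\ell$, stop when $p(F)\le p_k/m^{1/\ell}$. If $k=\ell$, stop when $p(F)=0$.
4. Call the result $F_k$, and set $\Gamma_{k+1}=\Gamma_k+E_{F_k}$.

The output is $D=\bigcup_kF_k$.

**Using the promise.** Let $\mathcal B$ be a set of $q$ blocks whose deletion leaves an $(s/2)$-independent family. For every $z$,
$$\tfrac s2\|z-E_{\mathcal B}z\|\le\|Uz\|+\sqrt n\,\|E_{\mathcal B}z\|.$$
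By Cauchy–Schwarz,
$$\|z\|^2\le\frac{4(n+2)}{s^2}\big(\|Uz\|^2+\|E_{\mathcal B}z\|^2\big).$$
Thus $\Gamma_k+E_{\mathcal B}\succeq2\tau I$ for every $k$. Since $\lambda_k\le\tau$, it follows that $M_{\mathcal B}\succeq\tau I$ on $W_k$. In particular, $p_0\le\operatorname{rank}E_{\mathcal B}\le qm$. If $q=0$, no index is ever added, so assume $q\ge1$.

**Length of a stage.** Since $0\preceq M_F\preceq I$,
$$0\le H(F)\le p_k\ln(1+1/\phi)\le2p_k\Lambda.$$
For $j\notin F$, the gain from adding $j$ equals
$$\int_0^1\operatorname{tr}\big[(\phi I+M_F+tM_j)^{-1}M_j\big]\,dt.$$
This decreases as $F$ grows, so $H$ is submodular. When $p(F)\ge1$, the best gain has two lower bounds.

- *It is at least $p(F)\Lambda/q$.* The ordered eigenvalues of $M_{F\cup\mathcal B}$ dominate those of $M_F$, and all are at least $\tau$. Hence $H(F\cup\mathcal B)-H(F)\ge p(F)\Lambda$. Submodularity gives the claim.
- *It is at least $\Lambda$.* Take a unit $z\in W_k$ with $z^\top M_Fz<\phi$. Since $\sum_jM_j=I$, some $j$ has $z^\top M_jz\ge1/n\ge\tau$, and this $j$ is not in $F$. Relative to $I+M_F/\phi$, the matrix $I+M_{F\cup\{j\}}/\phi$ has all generalized eigenvalues at least $1$, and one at least $\tau/(2\phi)$.

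By the first bound, a stage $k<\ell$ adds at most $2qm^{1/\ell}$ indices. It adds none if $m=1$. By the second bound, the last stage adds at most $2p_\ell$.

**Passing to the next stage.** We claim that $p_{k+1}\le p(F_k)$.

There is a subspace $W'\subseteq W_k$ of codimension $p(F_k)$ on which $\|E_{F_k}v\|\ge\sqrt\phi\,\|v\|$. Take $z=v+y$ with $v\in W'$ and $y\perp W_k$. Then
$$z^\top\Gamma_{k+1}z\ge\lambda_k\|y\|^2+\|E_{F_k}z\|^2,\qquad \sqrt\phi\,\|v\|\le\|E_{F_k}z\|+\|y\|.$$
Therefore
$$\|z\|^2\le\frac2\phi\|E_{F_k}z\|^2+\Big(\frac2\phi+1\Big)\|y\|^2\le\frac{z^\top\Gamma_{k+1}z}{\lambda_{k+1}}.$$
These $z$ form a subspace of codimension $p(F_k)$, so the Courant–Fischer theorem proves the claim.

It follows that $p_\ell\le p_0/m\le q$, which gives $|D|\le(2\ell m^{1/\ell}+2)q$. Also, $\Gamma_{\ell+1}\succeq\lambda_{\ell+1}I$. For $z$ supported outside $D$, this yields
$$\|Uz\|^2=z^\top\Gamma_{\ell+1}z\ge\tau(\tau^2/24)^{\ell+1}\|z\|^2\ge(\tau/5)^{2\ell+4}\|z\|^2.\qquad∎$$

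## Appendix C. Convergence (Proofs of Theorem 2 and Corollary 1)

Definition 1 remains true when $w$ is decreased, so take $w=w_0$. Set $\xi=\theta\gamma/\sqrt n$. The constant $\omega$ in Lemma 1 is then $4/(sw)$, and
$$1/w\le\omega\le\xi\le\theta.$$

Write $A_i=J_i(x^0)$. Let $V_i$ be its row space and $\Pi_i$ the projector onto $V_i$. Each $v_i\in V_i$ equals $A_i^\top z_i$ for some $z_i$ with $\|z_i\|\ge\|v_i\|$. Hence
$$\Big\|\sum_{i\in\mathcal G}v_i\Big\|^2\ge s^2\sum_{i\in\mathcal G}\|v_i\|^2. \tag{4}$$

### C.1 Supporting lemmas

**Lemma 2 (Good messages).** *Suppose $\|x^t-x^0\|\le w$ and good worker $i$ sends $g$. With $\beta=\max(b_t,\|g\|)$,*
$$\|r_i(x^t)\|\le3\beta/s,\qquad \|g-A_i^\top r_i(x^t)\|\le\omega\beta.$$

*Proof.* Write $r=r_i(x^t)$. Definition 1 and (3) give $\|g-A_i^\top r\|\le(\|r\|+b_t)/w$. Thus $s\|r\|\le\|g\|+(\|r\|+b_t)/w$. Since $1/w\le s/2$, we obtain $\|r\|\le2\|g\|/s+b_t\le3\beta/s$. Substituting this into the first inequality gives the second claim. ∎

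**Lemma 3 (Invariants).** *In every epoch:*

- *no good worker is banned, and every good worker has $\|(I-\Pi_i)U_i\|\le\xi$;*
- *equation (2) is solvable, with $\|\Delta\|\le\sqrt n\,b_t/\gamma$;*
- *all iterates lie within $w$ of $x^0$.*

*Proof.* Assume inductively that every vector stored for a good worker $i$ is within $\omega$ of $V_i$. Lemma 1(b) gives the first claim. By (4),
$$\Big\|\sum_{i\in\mathcal G}U_ic_i\Big\|\ge\big(s(1-\xi)-\xi\sqrt n\big)\|c\|\ge\tfrac s2\|c\|.$$
So the selector's promise holds, and the blocks in $S$ are $\gamma$-independent. The right sides of (2) have total norm at most $\sqrt n\,b_t$, which gives the second claim.

The path therefore has length at most $4\sqrt n/(\gamma s^2)\le w$. By Lemma 2, any good vector stored during this epoch is again within $\omega$ of $V_i$. ∎

The server may know only part of $V_i$, and (2) does not control the step in the remaining part. The next lemma shows that this does no damage unless the worker's next gradient is novel.

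**Lemma 4 (Contraction).** *Suppose good worker $i\in S$ sends $g$ and $g'$ at steps $t$ and $t+1$. If $\|g\|\le b_t$ and both normalized messages lie within $2\theta$ of $\operatorname{span}U_i$, then $\|g'\|\le b_{t+1}$.*

*Proof.* Drop the index $i$, and put $\beta=\max(b_t,\|g'\|)$. By Lemma 3,
$$\|\Delta\|/w\le\xi\|\Delta\|\le\theta\beta.$$
Integrating the Jacobian along the step gives $\|r(x^{t+1})-r(x^t)-A\Delta\|\le\|\Delta\|/w$. Together with Lemma 2, this yields
$$g'-g=A^\top A\Delta+e_1,\qquad\|e_1\|\le3\theta\beta.$$
Let $c=U^\top g$ and $c'=U^\top g'$. By hypothesis,
$$g'-g=U(c'-c)+e_2,\qquad\|e_2\|\le4\theta\beta.$$

Define $Q=(A^\top A)^++(I-\Pi)$ and $N=U^\top QU$. Both have eigenvalues in $[1,s^{-2}]$, and $QA^\top A=\Pi$. The message $g$ was not clipped, so (2) says $U^\top\Delta=-c$. Applying $U^\top Q$ to the two expressions for $g'-g$ gives
$$N(c'-c)=-c+e,\qquad e=-U^\top(I-\Pi)\Delta+U^\top Q(e_1-e_2).$$
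Here $\|e\|\le8\theta\beta/s^2$. Since $c'=(I-N^{-1})c+N^{-1}e$,
$$\|g'\|\le\|c'\|+2\theta\beta\le(1-s^2)b_t+\frac{10\theta}{s^2}\beta=(1-s^2)b_t+\frac{s^2}2\beta.$$
The right side is less than $\beta$, which forces $\beta=b_t$. The right side then equals $b_{t+1}$. ∎

### C.2 Proof of Theorem 2

Every epoch except the last stores a column, and no worker receives more than $P+1$ columns. So there are at most $n(P+1)+1$ epochs. Each has at most $T+1=O(s^{-2}\log(2/(s\varepsilon)))$ rounds.

In the last epoch no message from $S$ is novel. A good worker $i\in S$ starts with $\|g_i\|\le1+2/w\le b_0$. By Lemmas 1(a) and 4, its message at every step $t$ has norm at most $b_t$. Lemma 2 then gives
$$\|r_i(x^T)\|\le3b_T/s\le\sqrt\varepsilon.$$
Every other good worker lies in $D$, and $|D|\le\alpha q$.

Finally, $w_0\le K^{O(1)}/\gamma$, and Theorem 1 has $\gamma\ge K^{-O(\ell)}$. The three rows of the table use, respectively, the exhaustive selector, Theorem 1, and Theorem 1 with $\ell=\lceil\ln2m\rceil$. ∎

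### C.3 Proof of Corollary 1

The paired initialization gives $h(x^0;\cdot)=0$, and $\|\nabla_xh\|\le1$. This proves condition 1 of Definition 1.

Since $|\psi''|\le1$, we have $\|J_i(x)-J_i(x^0)\|_F\le\|x-x^0\|/\sqrt W$. This proves condition 3 with $w=W^{1/4}$.

The matrix $mJ(x^0)J(x^0)^\top$ is an average of $W/2$ independent matrices with mean $\Theta$ and entries in $[-1,1]$. Its expected squared Frobenius distance from $\Theta$ is at most $2(nm)^2/W$. By Markov's inequality, condition 2 holds with $s^2=\lambda/(2m)$, except with probability $8(nm/\lambda)^2/W\le W^{-1/2}$.

Since $K\le(nm/\lambda)^2$, Theorem 2 applies when $C$ is large enough. ∎

## Appendix D. Lower bounds (Proof of Theorem 3)

### D.1 Finite width

A label cover instance consists of a bipartite graph, alphabets $\Sigma$ and $\Sigma'$ for its two sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following result (Raz, 1998; Feige, 1998).

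> There is $c_0\in(0,1]$ such that, for every fixed $k\ge1$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $2^{-c_0k}$ fraction of the edges. This holds with left degree $3^k$, right degree $5^k$, $|\Sigma|=7^k$ and $|\Sigma'|=2^k$.

Make $3^k$ copies of each left vertex and $5^k$ copies of each right vertex, and join all copies of adjacent vertices. The optimum is unchanged, as one sees by choosing a random copy of each vertex. The new graph is $15^k$-regular, with the same number $V$ of vertices on each side.

**Construction.** Put $h=20j+3$, and let $k$ be the largest integer with $7^{k(h+2)}\le m$. Create one worker for each edge, and one for each pair of a vertex and a label from its alphabet. Let $n$ be their total number. Put $q=2V$ and $M=4nm$, so that $\sqrt M\ge2\cdot7^k$.

There is a variable $y_{e,\sigma}$ for each edge $e=(u,v)$ and each word $\sigma$ over $\Sigma$ with $1\le|\sigma|\le h$. With $a$ denoting the last letter of $\sigma$, the equations are:

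| Equation | Owner |
|---|---|
| $\sum_{b\in\Sigma}y_{e,b}=1$ | $e$ |
| $y_{e,\sigma}=0$ | $(u,a)$ |
| $\sum_{b\in\Sigma}y_{e,\sigma b}-My_{e,\sigma}=0$, for $\sigma$ shorter than $h$ | $(v,\pi_e(a))$ |

Each worker owns at most $15^k\cdot2\cdot7^{kh}\le m$ equations, and there are at most $nm$ variables. Write worker $i$'s equations as $L_iy=t_i$. Set $s=M^{-4}$, $w=K^j\le M^{5j}$ and $x^0=0$, and define
$$r_i(x)=\frac{L_i\chi(x)-t_i}{M^2},\qquad\chi(x)=\frac{x}{1+\|x\|^2/(4w^4)}.$$
We have $\|L_i\|\le2M\sqrt m\le M^2$ and $\|D\chi(x)-I\|\le3\|x\|^2/(4w^4)$. So conditions 1 and 3 of Definition 1 hold. Moreover, for all $x$,
$$\|\chi(x)\|\le w^2\le M^{10j}. \tag{5}$$
Take $\varepsilon=M^{-6}/2$, and call a worker *fitted* if its loss is at most $\varepsilon$. Every equation of a fitted worker holds within $1/M$ at $y=\chi(x)$.

**Satisfiable instances are overparameterized.** Fix a satisfying labeling, and let the attackers be its $2V$ vertex–label pairs. We solve the good equations for an arbitrary right side of unit norm.

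Fix $e=(u,v)$, and let $a^\star$ be the label of $u$. Equations of the second kind determine every variable whose word does not end in $a^\star$. Each remaining good equation for $e$ contains a sum over the extensions of a word $\sigma$ that is empty or does not end in $a^\star$. Satisfy it by choosing $y_{e,\sigma a^\star}$. This variable appears in no other good equation, because $(u,a^\star)$ and $(v,\pi_e(a^\star))$ are attackers. Set all unused variables to zero.

Every variable has magnitude at most $2M$, so $\|y\|\le M^2$. The good system thus has least singular value at least $M^{-2}$. After scaling, condition 2 holds with $s=M^{-4}$.

**Few unfitted workers give a good labeling.** Fix any $x$ and let $y=\chi(x)$. We claim that if the worker $e=(u,v)$ is fitted, then both $(u,a)$ and $(v,\pi_e(a))$ are unfitted for some $a$.

Suppose not. The first equation gives a one-letter word whose variable is at least $1/(2\cdot7^k)\ge M^{-1/2}$. Now let $y_{e,\sigma}\ge M^{-1/2}$, where $\sigma$ ends in $a$ and $|\sigma|<h$. Then $(u,a)$ is unfitted, so $(v,\pi_e(a))$ is fitted. Some extension of $\sigma$ therefore satisfies
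$$y_{e,\sigma b}\ge\frac{My_{e,\sigma}-1/M}{7^k}\ge\sqrt M\,y_{e,\sigma}.$$
At length $h$ we reach a variable of size at least $M^{(h-2)/2}>M^{10j}$. This contradicts (5) and proves the claim.

Let $\alpha=2^{c_0k/2}/12\le15^k/8$, and suppose at most $\alpha q=2\alpha V$ workers are unfitted. At most a quarter of the edges have an unfitted edge worker. At most $V/4$ vertices have more than $8\alpha$ unfitted labels, and they touch at most another quarter of the edges.

Give each vertex a uniformly random one of its unfitted labels, if it has any. By the claim, each remaining edge is satisfied with probability at least $1/(64\alpha^2)$. So some labeling satisfies a fraction of at least $1/(128\alpha^2)>2^{-c_0k}$ of the edges.

**Conclusion.** For a small absolute $c$ and large $m$, we have $m^{c/j}\le\alpha-1$. Run the supposed algorithm for its time bound, and accept if at most $\alpha q$ workers are unfitted. This accepts satisfiable instances with probability at least $2/3$, and never accepts instances of value at most $2^{-c_0k}$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

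### D.2 Infinite width

Set cover with sets of size at most $m$ is NP-hard to approximate within $\ln m-O(\ln\ln m)$ (Trevisan, 2001).

Create a worker for each set $F$, a worker for each element $e$, and a variable $x_{e,F}$ whenever $e\in F$. Worker $F$ owns the equations $x_{e,F}=0$. Worker $e$ owns $\sum_{F\ni e}x_{e,F}=1$. Divide all residuals by $n$, and take $x^0=0$.

Let the attackers be a minimum cover, of size $q$. Each element equation then contains a variable that appears in no other good equation. So any right side of unit norm has a solution with entries of magnitude at most $n$. Definition 1 holds with $w=\infty$ and $s=1/(n^3m)$.

Choose $\varepsilon$ so that the equations of a fitted worker hold within $1/(4n)$. If worker $e$ is fitted, some set containing $e$ is unfitted. Take the unfitted sets, and add one set for each unfitted element. This is a cover no larger than the number of unfitted workers.

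By trying every value of $q$, an algorithm that loses $\alpha q$ good workers therefore gives a randomized $(\alpha+1)$-approximation for set cover. This proves (b). ∎

## Appendix E. One round of secrecy (Proof of Theorem 4)

Put $\eta=s/(2n\sqrt m)$. The server discards worker $j$ if some unit vector in $\operatorname{span}U_j$ is at distance less than $\eta s$ from the span of all the other announcements. The remaining blocks satisfy
$$\Big\|\sum_jU_jc_j\Big\|\ge\eta s\max_j\|c_j\|,$$
so they are $\gamma$-independent with $\gamma=\eta s/\sqrt n$. The server runs one epoch of Algorithm 1 with these blocks and without the novelty test. For this $\gamma$, we have $w_0\le K^C$.

The bounds of Lemma 3 on the steps and the iterates still hold. For a good worker, $\operatorname{span}U_i=V_i$, and Lemma 2 puts its normalized messages within $\omega\le2\theta$ of this space. Lemma 4 therefore applies at every step, and every retained good worker ends with loss at most $\varepsilon$. It remains to show that all good workers are retained.

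Condition on the span $Y$ of the attackers' announcements, which has dimension at most $qm$. Regard the actual good data as the first of $R$ independent copies. Let $V^{(k)}$ be the sum of the row spaces in copy $k$. Call copy $k$ *exposed* if $V^{(k)}$ contains a unit vector within $\eta$ of $Y$.

When the pooled copies are overparameterized, at most $qm$ of them are exposed. Otherwise, take such unit vectors $v_k$ from $qm+1$ different copies. Their projections onto $Y$ are linearly dependent, so some unit vector $c$ satisfies
$$\Big\|\sum_kc_kv_k\Big\|\le\eta\sqrt{qm+1}\le\frac s{2\sqrt n}.$$
However, each $v_k$ is a sum of at most $n$ worker components, whose squared norms total at least $1/n$. Applying (4) to the pooled workers shows that the same norm is at least $s/\sqrt n$, a contradiction.

The copies are exchangeable and independent of $Y$. So with probability at least $1-p-qm/R$, the pool is overparameterized and the first copy is not exposed. On this event, take a unit $v_i\in V_i$, any $v'$ in the sum of the other good row spaces, and any $y\in Y$. By (4),
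$$\|v_i+v'+y\|\ge\eta\|v_i+v'\|\ge\eta s.$$
Hence no good worker is discarded. ∎
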